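# Grow-and-Prune Training with an Optimal Error Floor Set by the Bulk of the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled grow-and-prune (GaP) training obtains a sparse network by making one partition of the model dense at a time. Its known convergence guarantee has an error floor that scales with the largest curvature $L$ of the loss and with uncontrolled norms of the iterates. In this paper, we show that the largest curvature is not what limits sparse training. Suppose that at each point all but $k$ Hessian eigenvalues are at most $\ell$, with no restriction on the directions of the outliers. We give a GaP method whose floor on the squared gradient norm, for nonconvex losses and zero initialization, is arbitrarily close to
$$\frac{2\ell\Delta}{\phi\tan\phi}.$$
Here $\Delta$ bounds the initial loss gap, and $\sin^2\phi$ is the density left after reserving $k$ weights per partition. The result covers both the cyclic and the parallel schedule. We also prove a lower bound that holds for every sparse model, however it is computed. It matches the formula, including the constant, as the fraction of outliers and the ratio $\ell/L$ tend to zero.

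## 1 Introduction

Large neural networks can often lose most of their weights with little change in quality. The GaP methods of Ma et al. (2022) exploit this during training. They split the model into $\kappa$ partitions, which are grown and pruned either cyclically (*C*-GaP) or in parallel (*P*-GaP).

For *C*-GaP with $Q$ rounds and $T$ steps per partition, Ma et al. (2022, Proposition 1 and Theorem 1) give the bound
$$\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\Theta_q\odot m_q)\|^2\le \frac{G}{\sqrt Q}+\frac{10L^2T\delta^2}{Q}\sum_{q=1}^Q\sum_{i=1}^\kappa\mathbb E\|\Theta_q^{(i)}\|^2, \tag{1}$$
where $G$ is a constant and $\delta$ is an assumed bound on the relative error of the masks $m_q$. The last term is an **error floor**, and the analysis does not bound the norms in it. The analyzed algorithm also stores all pruned weights, and the parallel schedule is left open.

More importantly, (1) charges every pruned weight at the **largest curvature** $L$. Measured Hessians of neural networks have a few large outliers and a bulk near zero (Sagun et al., 2017; Ghorbani et al., 2019). We show that a GaP method can be made to pay only for the **bulk curvature**. It grows a partition with a fractional mask, then rounds the mask by a mean-zero walk that avoids the sharp directions.

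Our contributions are the following.

- We prove an a priori floor in which $L$ does not appear. No assumption on the mask error is needed, and pruned weights are discarded.
- One analysis covers both schedules. The remaining error decays as $N^{-1/2}$ in the number $N$ of stochastic gradients, as it does in (1).
- We prove a lower bound that identifies the floor asymptotically, with its constant, at every pruning ratio.
- We give a loss on which the algorithm analyzed in (1) has a floor of order $L\Delta$, while ours can be made arbitrarily small.

## 2 Methodology

Let $F(\Theta)=\mathbb E_x f(x;\Theta)$ be the loss on $\mathbb R^d$, with $F(\Theta_1)-\inf F\le\Delta$ at the initial model $\Theta_1$. Partition $i$ has weights $\Theta^{S_i}\in\mathbb R^{d_i}$ and a budget $s_i<d_i$. A model is *sparse* if each $\Theta^{S_i}$ has at most $s_i$ nonzero entries. A uniform pruning ratio $r$ means $s_i=(1-r)d_i$.

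Fix the number of outliers $0\le k<\min_i s_i$ and the bulk curvature $\ell\ge0$. Choose tolerances $\beta>0$ and $\xi\in(0,1]$. Define $\phi\in(0,\pi/2)$ and the other parameters by
$$n_i=s_i-k,\qquad \sin^2\phi=\min_i\frac{n_i}{d_i},\qquad \eta=\ell+2\beta,$$
$$\Lambda=\frac{2(1+\xi)\eta}{\phi\tan\phi},\qquad \varepsilon=\sqrt{\Lambda\Delta}+\Lambda\sin\phi\,\|\Theta_1\|. \tag{2}$$

The fractional masks of partition $i$ form the set $P_i=\{p\in[0,1]^{d_i}:\sum_jp_j=n_i\}$. For $w\in\mathbb R^{d_i}$, let
$$\|w\|_*^2=\min_{p\in P_i}\sum_j\frac{w_j^2}{p_j},\qquad \|\Theta\|_*^2=\sum_i\|\Theta^{S_i}\|_*^2,$$
with $0/0=0$. On each partition this is the $n_i$-support norm (Argyriou et al., 2012; McDonald et al., 2016).

### 2.1 Growing and pruning a partition

**Grow.** Let $w$ be the weights of partition $i$. Let $g$ be the average of $T$ fresh stochastic gradients for that partition at the current model. Given a learning rate $\gamma$ and a weight decay $\mu\ge0$, set $c=\eta+\mu$ and compute
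$$b=w-\gamma(g-\eta w),\qquad p\in\arg\min_{p\in P_i}\sum_j\frac{b_j^2}{p_j+\gamma c},\qquad z_j=\frac{b_j}{p_j+\gamma c}. \tag{3}$$
The partition becomes $y=z\odot p$, which may be dense.

If $b$ has at most $n_i$ nonzero entries, a binary mask covering them solves (3). Otherwise $p_j$ is $|b_j|/\tau-\gamma c$ clipped to $[0,1]$, with $\tau>0$ chosen so that $\sum_jp_j=n_i$.

**Prune.** Put $\alpha=\infty$ if $k=0$. Otherwise put $\alpha=\beta/M$, where $M$ is a Lipschitz constant of the Hessian. Keep $z$ fixed, and repeat the following while $y$ has more than $s_i$ nonzero entries.

1. Choose a set $J$ of $k+2$ coordinates with $0<p_j<1$. Let $\mathcal U$ be the $(k+1)$-dimensional space of vectors $v$ supported on $J$ with $\sum_{j\in J}v_j/z_j=0$.
2. Choose a unit vector $v\in\mathcal U$. If $k\ge1$, choose it to minimize $v^\top\widehat Hv$, where $\widehat H$ estimates the current Hessian on $J$ from stochastic gradients (Appendix A.3).
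3. Let $t_\pm$ be the largest $t\le\alpha$ such that $p_j\pm tv_j/z_j\in[0,1]$ for all $j\in J$. Draw $t=t_+$ with probability $t_-/(t_++t_-)$, and $t=-t_-$ otherwise.
4. Set $y\leftarrow y+tv$, and $p_j\leftarrow p_j+tv_j/z_j$ for $j\in J$.

For $k=0$, pruning takes at most $d_i$ steps and uses no data.

### 2.2 Cyclic GaP

In each round we use the largest weight decay compatible with the target $\varepsilon$. Define
$$K(\mu)=\sqrt{\mu^2+(\eta+\mu)^2\cot^2\phi},\qquad \bar a=\frac{\varepsilon\tan\phi}{\eta},$$
$$\mu(a)=\max\{\mu\in[0,\eta/\xi]:K(\mu)a\le\varepsilon\}\quad\text{for }0\le a\le\bar a, \tag{4}$$
and let $\mu(a)=0$ for $a>\bar a$.

> **Algorithm 1: cyclic training flow.**
>
> **Input:** a model $\Theta_1$ with at most $n_i$ nonzero weights in partition $i$.
>
> For $q=1,\dots,Q$:
> 1. Set $\mu_q=\mu(\|\Theta_q\|_*)$.
> 2. Starting from $\Theta_q$, for $i=1,\dots,\kappa$, grow partition $i$ with decay $\mu_q$ and then prune it. Call the result $\Theta_q^+$.
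> 3. If $\|\Theta_q^+\|_*\le\bar a$, set $\Theta_{q+1}=\Theta_q^+$. Otherwise reset $\Theta_{q+1}=\Theta_1$.

Every $\Theta_q$ is sparse, and at most one partition is dense at any time.

### 2.3 Parallel GaP

The parallel schedule changes only Line 2. All $\kappa$ partitions are grown simultaneously at $\Theta_q$ and merged. The partitions of the merged model are then pruned in turn. For $k=0$, each machine can instead prune its own partition before communicating.

## 3 Theoretical Justification

We now state the guarantees. Appendix A gives the formal assumptions and proves Proposition 1. Appendix B proves Proposition 2. We write $a_+=\max\{a,0\}$.

**Proposition 1 (GaP convergence).** *Let $F$ be $L$-smooth, and let the stochastic partition gradients be unbiased with variance at most $\sigma^2$. Let $F$ have bulk curvature $\ell$ with $k$ outliers (Assumptions 1–3). Choose*
$$\gamma\le\min\Big\{\frac1L,\ \frac{\xi\sin^2\phi}{2\eta}\Big\},$$
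*and for the cyclic schedule also $\gamma\le\beta/(\kappa L^2)$. Then, with $\Delta_1=\varepsilon^2/\Lambda$, both schedules satisfy*
$$\frac1Q\sum_{q=1}^Q\mathbb E\big(\|\nabla F(\Theta_q)\|-\varepsilon\big)_+^2\le134\Big(\frac{\Delta_1}{\gamma Q}+\frac{\kappa\sigma^2}{T}\Big). \tag{5}$$
*In particular, if $\Theta_1=0$, then*
$$\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(\Theta_q)\|^2\le\frac{268}{\xi}\Big(\frac{\Delta}{\gamma Q}+\frac{\kappa\sigma^2}{T}\Big)+(1+\xi)^2\,\frac{2(\ell+2\beta)\Delta}{\phi\tan\phi}. \tag{6}$$

**Proposition 2 (Lower bound).** *Let $0<\ell\le L/2$ and $\Delta>0$, and define $\phi_0\in(0,\pi/2)$ by $\sin^2\phi_0=\min_i s_i/d_i$. There is a convex $L$-smooth loss with $F(0)-\inf F\le\Delta$, whose Hessian is Lipschitz and has at most two eigenvalues above $\ell$ at every point, such that every sparse model satisfies*
$$\|\nabla F(\Theta)\|^2\ge\frac{2\ell\Delta}{\phi_0\tan\phi_0+18\ell/L}.$$

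**Remark 1 (The floor is sharp).** Let $\mathcal E$ be the supremum of $\inf_{\Theta\text{ sparse}}\|\nabla F(\Theta)\|^2$ over all losses that satisfy Assumptions 1 and 3 with $\Theta_1=0$ and some finite $M$. In (6), let $Q,T\to\infty$ and then $\beta,\xi\to0$. Together with the standard bound $\|\nabla F(0)\|^2\le2L\Delta$, this gives, for $k\ge2$ and $0<\ell\le L/2$,
$$\frac{2\ell\Delta}{\phi_0\tan\phi_0+18\ell/L}\le\mathcal E\le\min\Big\{\frac{2\ell\Delta}{\phi\tan\phi},\ 2L\Delta\Big\}.$$
At a fixed pruning ratio, the quotient of the two sides tends to one as $k/\min_i d_i\to0$ and $\ell/L\to0$. The limiting floor is about $8.63\,\ell\Delta$ at 80% sparsity and $18.65\,\ell\Delta$ at 90% sparsity.

**Remark 2 (Why the bulk matters).** Every $L$-smooth loss satisfies Assumption 3 with $k=0$ and $\ell=L$. Hence Proposition 1 applies under the smoothness and noise conditions used for (1) alone. However, Proposition 2 with $\ell=L/2$ gives a floor of at least $L\Delta/10$ whenever $r\ge1/2$. At such sparsity, no guarantee in terms of $L$ and $\Delta$ can improve on the zero model by more than a constant factor.

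Information about the bulk changes this. Suppose the Hessian is Lipschitz and its positive eigenvalues always sum to at most $\Gamma$. Then we may take $k=\lfloor\min_i s_i/2\rfloor$ and $\ell=\Gamma/(k+1)$. At any fixed $r$, the floor becomes $O(\Gamma\Delta/\min_i s_i)$.

**Remark 3 (A bound in the form of (1)).** Run the method with $\mu_q=0$ and without resets. Let $Z_q$ collect the vectors $z$ of round $q$, and let $m_q$ keep the $n_i$ largest magnitudes of $Z_q$ in partition $i$. Suppose $\|Z_q-Z_q\odot m_q\|^2\le\delta^2\|Z_q\|^2$ with $\delta\le\cos\phi$, which always holds for $\delta=\cos\phi$. Appendix A.4 shows that
$$\frac1Q\sum_{q}\mathbb E\|\nabla F(\Theta_q)\|^2\le268\Big(\frac{\Delta}{\gamma Q}+\frac{\kappa\sigma^2}{T}\Big)+\frac{2\eta^2\delta^2}{1-\delta^2}\Big(\max_i\frac{s_i}{n_i}\Big)\frac1Q\sum_{q}\mathbb E\|\Theta_q\|^2. \tag{7}$$
Compared with (1), the floor has $(\ell+2\beta)^2$ in place of $L^2$, no factor $T$, and no sum over partitions. The factor $1/(1-\delta^2)$ appears because $\Theta_q$ now denotes the weights after pruning.

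**Remark 4 (The algorithm has to change).** Let $u_i=\mathbf 1/\sqrt{d_i}$ and $a=\sqrt{2\Delta/(\kappa L)}$, and consider
$$F(\Theta)=\frac L2\sum_i\big(\langle u_i,\Theta^{S_i}\rangle-a\big)^2 .$$
The algorithm analyzed by Ma et al. (2022, Algorithm 3) updates a partition only while it is unmasked. Start it at zero, with exact gradients and $\gamma\le1/L$. Then $\Theta^{S_i}=t_iu_i$ throughout, and the update $t_i\leftarrow t_i+\gamma L(a-t_i)$ keeps $t_i\in[0,a]$. Any mask of ratio $r$ reduces the inner product to $(1-r)t_i$, so every fully pruned iterate has $\|\nabla F\|^2\ge2r^2L\Delta$. This loss has $k=1$ and $\ell=0$, so the floor in (6) tends to zero with $\beta$.

**Remark 5 (Sample cost).** Fix the other parameters and take $T=Q$. Growing uses $\kappa Q^2$ stochastic partition gradients. Pruning uses $O(Q\log Q)$ in expectation (Appendix A.4). The right side of (5) is therefore $O(N^{-1/2})$ in the expected total number $N$ of gradients. The constant $M$ enters only the lower-order pruning cost.

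## 4 Related Works

**Training with masked weights:** Khaled and Richtárik (2019) and Lin et al. (2020) obtain floors proportional to the weight norms and governed by $L$, as in (1). Mohtashami et al. (2022) allow general masks and perturbations under conditions along the trajectory. Demidovich et al. (2023) optimize a loss averaged over random masks. Kim et al. (2026) bound the gradient on the active support, up to a floor set by a trust region and by data staleness. We bound the full gradient of the original loss and give a matching lower bound.

**Sparsity-constrained optimization:** Global guarantees for hard thresholding rely on restricted strong convexity or Polyak–Łojasiewicz-type conditions (Jain et al., 2014; Peste et al., 2021). For general smooth losses, Beck and Eldar (2013) show that sparse-simplex methods can replace $L$ by a two-coordinate smoothness constant. Our case $k=0$ uses the one-sided version of their constant, and their stationarity condition already gives a deterministic counterpart of (7) in that case. Also, $s$ steps of importance-sampled coordinate descent from zero (Nesterov, 2012) give an $s$-sparse point with squared gradient $O(\Delta\sum_jL_j/s)$, where the $L_j$ are coordinate smoothness constants. This can be better for particular losses, but a single outlier whose direction varies with $\Theta$ can make all these constants of order $L$.

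The closest precedent for spending about $k$ extra weights is Askari et al. (2021). They use the Shapley–Folkman lemma to bound duality gaps when the loss acts through a fixed, nearly low-rank matrix, with an extra error for nonconvexity. Our outlier subspace may change from point to point, and nonconvexity adds nothing to the floor.

**Relaxation and rounding:** The grow step is the proximal map of the squared support norm (McDonald et al., 2016). The penalty $\|\cdot\|_*^2-\|\cdot\|^2$ is the quadratic envelope of the sparsity constraint (Carlsson et al., 2020). It is also the least variance of an unbiased sparsification (Wangni et al., 2018; Barnes et al., 2024). Chen et al. (2010) use second-order conditions to bound supports under concave penalties.

For $k=0$, our pruning walk is pivotal sampling, and its general step follows the cube method (Deville and Tillé, 1998; 2004). Chee et al. (2025) use a related walk to quantize networks with nearly low-rank gradients. Pruning along directions of low curvature appears in Hassibi and Stork (1993) and Chao et al. (2020). What we add is a potential under which such a walk decreases the objective, a decay rule that yields the sharp constant, and the lower bound.

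## 5 Limitations

Our guarantees concern a modified GaP method, and we report no experiments. The method needs upper bounds on $\Delta$ and on the curvature constants. Its batch size $T$ must grow for the noise term to vanish, whereas (1) allows a fixed $T$. The constant in the vanishing term worsens as $\beta$ and $\xi$ decrease, especially for the cyclic schedule, and it can exceed the one in (1). For $k\ge1$ we require a Lipschitz Hessian, and our simple Hessian estimator is expensive for large $k$. The constant is proved sharp only for zero initialization and in the limit described in Remark 1.

## 6 Conclusions

The worst-case stationarity error caused by sparsity is governed by the bulk of the Hessian. Each outlying eigenvalue can be neutralized with one extra weight per partition, regardless of its size. With fractional growth and mean-zero pruning, both GaP schedules approach the floor $2\ell\Delta/(\phi\tan\phi)$, which is asymptotically the best possible.

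## Appendix A: Proof of Proposition 1

### A.1 Notation

We write $\nabla_i$ for the gradient with respect to partition $i$. In round $q$:

- $\Theta_q^{(i)}$ is the model at which partition $i$ is grown. Its $i$-th partition equals $\Theta_q^{S_i}$. In the parallel schedule, $\Theta_q^{(i)}=\Theta_q$.
- $e_q\in\mathbb R^d$ stacks the errors $g-\nabla_iF(\Theta_q^{(i)})$.
- $D_q$ and $W_q$ stack the displacements caused by growing and by pruning, so $\Theta_q^+=\Theta_q+D_q+W_q$.

Every mask satisfies $p_j\le1$, and the constant mask $p_j=n_i/d_i$ is feasible. Hence
$$\|\Theta\|\le\|\Theta\|_*\le\|\Theta\|/\sin\phi. \tag{8}$$
A binary mask covering the support shows that $\|\Theta_1\|_*=\|\Theta_1\|$. Within a round we use the potential
$$V_\mu(\Theta)=F(\Theta)-\frac\eta2\|\Theta\|^2+\frac{\eta+\mu}{2}\|\Theta\|_*^2 .$$

### A.2 Assumptions

**Assumption 1 (Smoothness).** *$\nabla F$ is $L$-Lipschitz on $\mathbb R^d$, and $F(\Theta_1)-\inf F\le\Delta$ with $\Delta>0$.*

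The proof of (1) uses this same global Lipschitz inequality.

**Assumption 2 (Gradient noise).** *Samples are independent. For all $i$ and $\Theta$, we have $\mathbb E\nabla_if(x;\Theta)=\nabla_iF(\Theta)$ and $\mathbb E\|\nabla_if(x;\Theta)-\nabla_iF(\Theta)\|^2\le\sigma^2$.*

It follows that $\mathbb E\|e_q\|^2\le\kappa\sigma^2/T$.

**Assumption 3 (Bulk curvature).** *One of the following holds.*

- *$k=0$, and $F(\Theta+v)\le F(\Theta)+\langle\nabla F(\Theta),v\rangle+\frac\ell2\|v\|^2$ for all $\Theta$ and all $v$ supported on two coordinates of one partition.*
- *$k\ge1$, the Hessian is $M$-Lipschitz in operator norm for some $M>0$, and for all $\Theta$ and $i$ the diagonal block $\nabla^2_{ii}F(\Theta)$ has at most $k$ eigenvalues above $\ell$.*

By interlacing, the eigenvalue condition holds for every block if it holds for the full Hessian.

### A.3 Curvature estimation

Let $k\ge1$ and $\bar k=k+2$, and set
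$$h=\frac{\beta}{4\bar kM},\qquad B=1+\Big\lfloor\frac{2^{13}\bar k^4M^2\sigma^2}{\beta^4}\Big\rfloor,\qquad \zeta=\min\Big\{\frac12,\ \frac{\beta}{6L},\ \frac{\Delta}{L\alpha^2dQ}\Big\}.$$
Let $H$ be the $J\times J$ block of the Hessian at the current model. Estimate its $j$-th column by a forward difference of gradients with step $h$ in coordinate $j$, averaging $B$ fresh samples at each of the two points.

Each entry has bias at most $Mh/2=\beta/(8\bar k)$ and variance at most $2\sigma^2/(Bh^2)\le\beta^2/(256\bar k^2)$. By Chebyshev's inequality, its error exceeds $\beta/(4\bar k)$ with probability at most $1/4$.

Let $\widehat H$ be the entrywise median of independent estimates, whose number is the least odd integer exceeding $8\log(\bar k^2/\zeta)$. Hoeffding's inequality and a union bound give, conditionally on the past,
$$\Pr\big(\|\widehat H-H\|_{\mathrm{op}}>\beta/4\big)\le\zeta. \tag{9}$$
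Computing $\widehat H$ takes $O(\bar kB\log(\bar k/\zeta))$ stochastic gradients.

### A.4 Convergence analysis

The proof has three parts.

- We show that growing and pruning each decrease $V_\mu$, up to sampling errors (Lemmas 1–3).
- We combine the different decays and the resets into one potential (Lemma 4).
- We bound the gradient by $\varepsilon$ plus terms controlled by the decrease (Lemma 5), and sum over rounds.

Call a pair $(z,p)$ with $p\in P_i$ *aligned* if there is a $\tau\ge0$ such that
$$p_j>0\ \Rightarrow\ |z_j|\ge\tau,\qquad p_j<1\ \Rightarrow\ |z_j|\le\tau .$$

**Lemma 1 (Fractional masks).** *The pair in (3) is aligned. For any aligned pair, $y=z\odot p$ satisfies:*

1. $\|y\|_*^2=\sum_jp_jz_j^2=\max_{p'\in P_i}\sum_jp'_jz_j^2$;
2. $\frac12\|y\|_*^2\le\frac12\|w\|_*^2+\langle z,y-w\rangle$ *for all* $w$;
3. $\|(\eta+\mu)z-\eta y\|\le K(\mu)\|y\|_*$ *for all* $\mu\ge0$.

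*Proof.* The derivative of the objective in (3) with respect to $p_j$ is $-z_j^2$. If $p_j>0$, $p_{j'}<1$ and $|z_j|<|z_{j'}|$, moving mass from $j$ to $j'$ would decrease the objective. So the pair is aligned with $\tau=\min\{|z_j|:p_j>0\}$.

Now take any aligned pair and put $A=\sum_jp_jz_j^2=\langle z,y\rangle$. For $p'\in P_i$, every term of $\sum_j(p_j-p'_j)(z_j^2-\tau^2)$ is nonnegative. Therefore $\sum_jp_j'z_j^2\le A$, and
$$\sum_j\frac{w_j^2}{p'_j}\ge2\langle z,w\rangle-\sum_jp_j'z_j^2\ge A+2\langle z,w-y\rangle .$$
Minimizing over $p'$ gives $\|w\|_*^2\ge A+2\langle z,w-y\rangle$. The mask $p$ gives $\|y\|_*^2\le A$. These two inequalities prove parts 1 and 2.

For part 3, let $c=\eta+\mu$, so that $c-\eta p_j=p_j\mu+(1-p_j)c$. Convexity of the square gives
$$\|cz-\eta y\|^2\le\mu^2A+c^2\sum_j(1-p_j)z_j^2. \tag{10}$$
The last sum is at most $(d_i-n_i)\tau^2$, while $A\ge n_i\tau^2$. Since $(d_i-n_i)/n_i\le\cot^2\phi$, part 3 follows. ∎

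**Lemma 2 (Descent after growing).** *Suppose one or more partitions are grown at a model $\Theta$, with gradient error $e$ and displacement $D$. Then*
$$V_\mu(\Theta+D)\le V_\mu(\Theta)-\frac{\|D\|^2}{4\gamma}+\gamma\|e\|^2 .$$

*Proof.* By (3), $b=y+\gamma cz$. On each grown partition, this reads
$$g-\eta w+cz=-(y-w)/\gamma. \tag{11}$$
Bound the three terms of $V_\mu$ using smoothness, concavity of $-\|\cdot\|^2$, and Lemma 1(2), respectively. With (11), we obtain
$$V_\mu(\Theta+D)-V_\mu(\Theta)\le-\frac{\|D\|^2}{\gamma}+\frac L2\|D\|^2-\langle e,D\rangle .$$
Now use $L\le1/\gamma$ and $|\langle e,D\rangle|\le\gamma\|e\|^2+\|D\|^2/(4\gamma)$. ∎

**Lemma 3 (Descent after pruning).** *Pruning partition $i$ is well defined and stops almost surely. If it moves the model from $\Theta$ to $\Theta+W$, then, conditionally on the past,*
$$\mathbb EV_\mu(\Theta+W)\le V_\mu(\Theta)-\frac\beta2\mathbb E\|W\|^2+\frac{\Delta d_i}{dQ}.$$
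*The expected number of steps is at most $d_i+\mathbb E\|W\|^2/\alpha^2$.*

*Proof.* Suppose $(z,p)$ is aligned and $y$ has more than $s_i$ nonzero entries. Then $\tau>0$, since otherwise $y$ would be supported on $\{j:p_j=1\}$. More than $n_i$ entries of $p$ are positive, so at most $n_i-1$ equal one. Hence at least $(s_i+1)-(n_i-1)=k+2$ entries are fractional, and the set $J$ exists.

All fractional coordinates have $|z_j|=\tau$. A step changes only these coordinates and preserves $\sum_jp_j$. It therefore preserves alignment and, by Lemma 1(1), the norm $\|y\|_*$.

Given $v$, the step $t$ has mean zero. Thus $y$ is a martingale in the compact set $z\odot P_i$, and $\mathbb E\sum t^2<\infty$, where the sum runs over all steps. Each step either has $|t|=\alpha$ or permanently makes an entry of $p$ integral. The number of steps is therefore at most $d_i+\sum t^2/\alpha^2$, which is almost surely finite. Bounded convergence and orthogonality of martingale increments give
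$$\mathbb E\sum t^2=\mathbb E\|W\|^2=\mathbb E\|\Theta+W\|^2-\|\Theta\|^2. \tag{12}$$

We next show that
$$\mathbb EF(\Theta+W)\le F(\Theta)+\frac{\ell+\beta}{2}\mathbb E\|W\|^2+\frac{\Delta d_i}{dQ}. \tag{13}$$
For $k=0$, Assumption 3 bounds the expected increase of $F$ in one step by $\frac\ell2\mathbb Et^2$. Summing gives (13).

For $k\ge1$, the space $\mathcal U$ has dimension $k+1$, so it contains a unit vector of curvature at most $\ell$. Outside the event in (9), the chosen vector therefore has $v^\top Hv\le\ell+\beta/2$. On that event, we still have $v^\top Hv\le L$ and $t^2\le\alpha^2$.

In the Taylor expansion along $tv$, the linear term has mean zero and the remainder is at most $M|t|^3/6\le\beta t^2/6$. The conditional expected increase of $F$ in one step is thus at most
$$\frac12\Big(\ell+\frac{5\beta}{6}\Big)\mathbb Et^2+\frac12\zeta L\alpha^2 .$$
Sum this over the stopped walk and pass to the limit by bounded convergence. The second terms contribute at most $\frac12\zeta L(\alpha^2d_i+\mathbb E\|W\|^2)$. The choice of $\zeta$ now gives (13).

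Finally, combine (12), (13), the invariance of $\|\cdot\|_*$, and $\eta=\ell+2\beta$. ∎

The pruned partition has norm at most $\|y\|_*\le\|b\|/\sin\phi$. By induction, all iterates have finite second moments, so the expectations below are finite. Define
$$Y_q=\frac{\|D_q\|^2}{4\gamma}+\frac\beta2\|W_q\|^2 .$$

**Lemma 4 (Descent over all rounds).** *We have $\|\Theta_q\|_*\le\bar a$ for all $q$, and*
$$\sum_{q=1}^Q\mathbb EY_q\le2\Delta_1+\frac{Q\gamma\kappa\sigma^2}{T}.$$

*Proof.* By (2), $\bar a\ge2(\sin\phi/\phi)\|\Theta_1\|\ge\|\Theta_1\|_*$. The first claim then follows from the reset rule. Let
$$R(a)=\int_0^a\mu(t)\,t\,dt,\qquad V(\Theta)=F(\Theta)+\frac\eta2\big(\|\Theta\|_*^2-\|\Theta\|^2\big)+R(\|\Theta\|_*).$$
By (8), $V(\Theta)\ge\inf F+R(\|\Theta\|_*)$.

*Initial value.* Since $K(\mu)\ge\mu/\sin\phi$, rule (4) gives $\mu(t)t\le\varepsilon\sin\phi$. Hence, by (2),
$$V(\Theta_1)-\inf F\le\Delta+\varepsilon\sin\phi\,\|\Theta_1\|\le\varepsilon^2/\Lambda=\Delta_1. \tag{14}$$

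*Resets.* The number $R(\bar a)$ is the area of the region
$$\big\{(a,\nu):0\le\nu\le\eta a/\xi,\ \ \nu^2+(\eta a+\nu)^2\cot^2\phi\le\varepsilon^2\big\}.$$
The linear map $(a,\nu)\mapsto((\eta a+\nu)\cot\phi,\nu)$ has determinant $\eta\cot\phi$. It sends this region onto a circular sector of radius $\varepsilon$ and angle $\arctan\frac{\tan\phi}{1+\xi}$. By concavity of $\arctan$ on $[0,\infty)$, the angle is at least $\phi/(1+\xi)$. Therefore
$$R(\bar a)\ge\frac{\varepsilon^2\phi\tan\phi}{2(1+\xi)\eta}=\Delta_1 .$$
If a reset occurs, then $V(\Theta_q^+)\ge\inf F+\Delta_1\ge V(\Theta_1)$. So $V(\Theta_{q+1})\le V(\Theta_q^+)$ in every round.

*One round.* The function $\mu(\cdot)$ is nonincreasing. Thus $R(a)-\mu_qa^2/2$ is maximized at $a=\|\Theta_q\|_*$, which gives
$$V(\Theta_q^+)-V(\Theta_q)\le V_{\mu_q}(\Theta_q^+)-V_{\mu_q}(\Theta_q).$$
Apply Lemmas 2 and 3 in the order prescribed by the schedule. This yields
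$$\mathbb EV(\Theta_{q+1})\le\mathbb EV(\Theta_q)-\mathbb EY_q+\frac{\gamma\kappa\sigma^2}{T}+\frac\Delta Q .$$
Sum over $q$, and use (14) and $\Delta\le\Delta_1$. ∎

**Lemma 5 (Gradient at the sparse model).** *In every round,*
$$\big(\|\nabla F(\Theta_q)\|-K(\mu_q)\|\Theta_q\|_*\big)_+^2\le67\big(\|e_q\|^2+Y_q/\gamma\big).$$

*Proof.* Rewrite (11) as $g=-(1/\gamma+\eta)(y-w)-(cz-\eta y)$. Let $\tilde g_q$ stack the exact gradients $\nabla_iF(\Theta_q^{(i)})$. Lemma 1(3) gives
$$\|\tilde g_q\|\le\|e_q\|+(1/\gamma+\eta)\|D_q\|+K(\mu_q)\|\Theta_q+D_q\|_*. \tag{15}$$
The condition on $\gamma$ implies $\eta\le1/\gamma$ and
$$\frac{K(\mu_q)}{\sin\phi}\le\frac{\eta+\mu_q}{\sin^2\phi}\le\frac{2\eta}{\xi\sin^2\phi}\le\frac1\gamma .$$
By (8) and the triangle inequality, $\|\tilde g_q\|\le K(\mu_q)\|\Theta_q\|_*+\|e_q\|+3\|D_q\|/\gamma$.

In the parallel schedule, $\tilde g_q=\nabla F(\Theta_q)$. In the cyclic schedule, $\|\Theta_q^{(i)}-\Theta_q\|\le\|D_q\|+\|W_q\|$, so
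$$\|\tilde g_q-\nabla F(\Theta_q)\|\le\sqrt\kappa L\,(\|D_q\|+\|W_q\|),$$
and here $\sqrt\kappa L\le\sqrt{\beta/\gamma}\le1/\gamma$. In both cases,
$$\|\nabla F(\Theta_q)\|-K(\mu_q)\|\Theta_q\|_*\le\|e_q\|+8\cdot\frac{\|D_q\|}{2\gamma}+\sqrt2\cdot\sqrt{\frac{\beta}{2\gamma}}\,\|W_q\| .$$
The Cauchy–Schwarz inequality gives the claim, since $1+64+2=67$. ∎

**Proof of Proposition 1.** By (4) and Lemma 4, $K(\mu_q)\|\Theta_q\|_*\le\varepsilon$. Average Lemma 5 over $q$ and apply Lemma 4. The left side of (5) is then at most
$$67\Big(\frac{\kappa\sigma^2}{T}+\frac{2\Delta_1}{\gamma Q}+\frac{\kappa\sigma^2}{T}\Big),$$
which proves (5). If $\Theta_1=0$, then $\varepsilon^2=\Lambda\Delta$ and $\Delta_1=\Delta$. Inequality (6) follows from $a^2\le(1+\xi)\varepsilon^2+(2/\xi)(a-\varepsilon)_+^2$, valid for all $a\ge0$. ∎

**Proof of (7).** With zero decay and no resets, summing Lemmas 2 and 3 for $V_0$ gives the sum bound of Lemma 4 with $\Delta$ in place of $\Delta_1$.

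By Lemma 1(1), the sums $\sum_j(1-p_j)z_j^2$ add up over the partitions to $\|Z_q-Z_q\odot m_q\|^2$. Likewise, $\|\Theta_q+D_q\|_*=\|Z_q\odot m_q\|$. By (10), inequality (15) therefore holds with $\eta\delta/\sqrt{1-\delta^2}\le K(0)$ in place of $K(\mu_q)$, and so does Lemma 5.

Finally, a mask equal to $n_i/s_i$ on $s_i$ coordinates covering the support gives $\|\Theta_q\|_*^2\le\max_i(s_i/n_i)\|\Theta_q\|^2$. Averaging and using $(a+b)^2\le2a^2+2b^2$ proves (7). ∎

**Cost of pruning.** For $k\ge1$, Lemmas 3 and 4 bound the expected total number of pruning steps by
$$Qd+\frac{2M^2}{\beta^3}\Big(2\Delta_1+\frac{Q\gamma\kappa\sigma^2}{T}\Big).$$
Each step uses $O(\bar kB\log(\bar k/\zeta))$ gradients, and $B$ depends on neither $Q$ nor $T$. This proves the count in Remark 5.

## Appendix B: Proof of Proposition 2

Let partition 1 attain $\min_i s_i/d_i$. The loss will depend only on $w=\Theta^{S_1}$. Write $\varepsilon_0^2$ for the claimed lower bound, and set
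$$\omega=\cot\phi_0,\qquad \Delta_0=\frac{\varepsilon_0^2\,\phi_0\tan\phi_0}{2\ell},\qquad\text{so that}\qquad \Delta=\Delta_0+\frac{9\varepsilon_0^2}{L}.$$
Let $u=\mathbf 1/\sqrt{d_1}$, $t=\langle u,w\rangle$ and $\rho=\|w-tu\|$. If $w$ has at most $s_1$ nonzero entries, Cauchy–Schwarz gives $|t|\le\|w\|\sin\phi_0$. Equivalently,
$$\rho\ge\omega|t|. \tag{16}$$
We build a function that is steep on the cone (16), and then flatten it at lower values.

**A one-dimensional profile.** Define $H_0(0)=0$ and
$$H_0'(t)=-\sqrt{\big(\varepsilon_0^2-\ell^2\omega^2t_+^2\big)_+}\,.$$
This function is convex, nonincreasing and $\varepsilon_0$-Lipschitz. If $\ell\omega t=\varepsilon_0\sin\psi$ with $\psi\in[0,\pi/2]$, then
$$H_0(t)=-\frac{\varepsilon_0^2}{2\ell\omega}(\psi+\sin\psi\cos\psi).$$
The convex function $\frac\ell2\omega^2t^2+H_0(t)$ has derivative $\varepsilon_0(\omega\sin\psi-\cos\psi)$ there, which vanishes at $\psi=\phi_0$. Hence
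$$\min_t\Big\{\frac\ell2\omega^2t^2+H_0(t)\Big\}=-\Delta_0,\qquad \min_tH_0(t)=-\frac{\pi\varepsilon_0^2}{4\ell\omega}. \tag{17}$$

Let $H_1$ be the convolution of $H_0$ with a smooth probability density supported on $[0,4\varepsilon_0/L]$ and bounded by $L/(2\varepsilon_0)$. Both $H_0$ and $|H_0'|$ are nonincreasing, and $H_0'$ has total variation $\varepsilon_0$. Thus
$$H_0\le H_1\le H_0+\frac{4\varepsilon_0^2}{L},\qquad |H_0'|\le|H_1'|\le\varepsilon_0,\qquad 0\le H_1''\le\frac L2 ,$$
and $H_1'''$ is bounded.

**The loss.** Put $U(w)=\frac\ell2\rho^2+H_1(t)$. Let $\chi''$ be a smooth probability density supported on $[-\Delta_0-5\varepsilon_0^2/L,\,-\Delta_0]$ and bounded by $L/(4\varepsilon_0^2)$. Integrate it twice so that $\chi(v)=v$ for $v\ge-\Delta_0$. Then $\chi$ is convex, $0\le\chi'\le1$, and $\chi\ge-\Delta_0-5\varepsilon_0^2/L$.

Define $F=\chi\circ U$. This loss is convex. Since $F(0)=H_1(0)\le4\varepsilon_0^2/L$, it satisfies $F(0)-\inf F\le\Delta$.

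**Sparse models have large gradients.** At a sparse model, (16) and (17) give $U\ge-\Delta_0$, so $\chi'(U)=1$. Therefore
$$\|\nabla F\|^2=\ell^2\rho^2+H_1'(t)^2\ge\ell^2\omega^2t^2+H_0'(t)^2\ge\varepsilon_0^2 .$$

**Curvature.** On partition 1,
$$\nabla^2F=\chi'(U)\big(\ell(I-uu^\top)+H_1''(t)uu^\top\big)+\chi''(U)\,\nabla U\nabla U^\top .$$
Its quadratic form is at most $\ell$ on unit vectors orthogonal to $u$ and $\nabla U$. So at most two eigenvalues exceed $\ell$.

The first summand has norm at most $L/2$. The second vanishes unless $U\le-\Delta_0$. In that region, (17) gives
$$\ell^2\rho^2\le\varepsilon_0^2\Big(\frac\pi2-\phi_0\Big)\tan\phi_0\le\varepsilon_0^2,$$
and hence $\|\nabla U\|^2\le2\varepsilon_0^2$. The second summand therefore also has norm at most $L/2$, and $F$ is $L$-smooth.

Finally, $\nabla U$ is bounded wherever $\chi''(U)$ or $\chi'''(U)$ is nonzero, and the second and third derivatives of $U$ are bounded everywhere. So the third derivative of $F$ is bounded, and its Hessian is Lipschitz. ∎
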